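# Trust Regions of Radius 2/t Suffice for Efficient Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reinforcement learning attains regret $\widetilde O(L\sigma\sqrt{dnHT})$ for a model class of eluder dimension $d$ and log-covering number $n$, provided that the policy may change freely. Zhang claimed this rate for an algorithm confined to total-variation trust regions, but that algorithm can have linear regret. We determine what a trust region costs. Our algorithm attains the rate, for every true model, while its distribution over policies moves by at most $2/t$ in episode $t$. Radii $o(1/t)$ do not permit this. A further cap $\eta$ on the radius costs $O(1/\eta)$ episodes, with no factor of $d$, $n$ or $H$. Both results follow from a bound for every nonincreasing sequence of radii, which we complement with a nearly matching lower bound. We also find the exact regret exponent for every non-integer budget of total movement. Total movement $O(\log\log T)$ suffices for the optimal leading term, whatever the dimension and horizon.

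## 1 Introduction

A trust region limits how much an agent's behavior can change between episodes. This conflicts with exploration. An agent may have to try many different policies, and it may learn which one to try next only by running the previous one.

Zhang [1] proposed Dual Conservative Policy Update (DCPU) to reconcile the two. Theorem 2 of that paper states that DCPU has the Bayes regret that Osband and Van Roy [2] proved for unconstrained posterior sampling. The statement does not hold for DCPU (Section 3.1).

The valid guarantees we know of need much more movement. Optimistic policy optimization uses steps of order $T^{-1/2}$ [4, 5]. Low-switching methods for general classes replace the whole policy a number of times that grows linearly with $d$ [6, 7]. Batched methods need nearly $H$ replacements even in tabular problems [8].

We propose the *Slow Dual Update* (SDU), which keeps a distribution over policies and draws one policy per episode. Let $\eta_t$ bound the change of this distribution in episode $t$, and let $B$ be the range of the values. We prove the following.

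| Constraint | Regret of SDU |
|---|---|
| $\eta_t=\min\{\eta,2/t\}$ | $\widetilde O(L\sigma\sqrt{dnHT}+LCHdn)+3B/\eta$ |
| $\eta_t\sim\gamma/(t\log t)$ | $T^{1-\frac12e^{-1/\gamma}+o(1)}$ |
| total movement $S\notin\mathbb N$ | $T^{1/(2-2^{-\lfloor S\rfloor})+o(1)}$ |

The last two rows take $d,n=T^{o(1)}$, and their exponents are optimal. In the first row, the leading term is optimal up to logarithms and the term $B/\eta$ is optimal up to a constant. To our knowledge, these are the first optimal-rate guarantees for general model classes in which the required movement does not depend on the class or the horizon.

## 2 Problem Formulation

### 2.1 Model-based Reinforcement Learning

States lie in a Euclidean space and the action set is arbitrary. There are $T\ge2$ episodes of $H$ steps, each starting from a fixed state. The rewards $r_h(s,a)$ are known and bounded, and may include a discount factor. Writing $x_h=(s_h,a_h)$, the dynamics are
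$$s_{h+1}=f^*(x_h)+\xi_h .$$
The unknown $f^*$ belongs to a known class $\mathcal F$ whose members satisfy $\|f(x)\|\le C$. The noise vectors are independent draws from a known law with $\mathbb E e^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

Let $\Pi$ be a class of Markov policies, possibly all of them. Let $V^f_{\mu,h}$ be the value function of $\mu\in\Pi$ at step $h$ in model $f$. Let $V^f_\mu\in[0,B]$ be its value from the initial state, and put $V_\mu=V_\mu^{f^*}$. Throughout, maxima are taken to be attained and selections to be measurable.

**Assumption 1.** For all $f,f'\in\mathcal F$, $\mu\in\Pi$, $h$ and $x$,
$$\big|\mathbb E V^f_{\mu,h+1}(f(x)+\xi)-\mathbb E V^f_{\mu,h+1}(f'(x)+\xi)\big|\le L\|f(x)-f'(x)\|.$$

This follows from the Lipschitz value assumption of [1] with a uniform constant. Under nondegenerate Gaussian noise it holds, for some $L$, with $\Pi$ the class of all Markov policies.

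### 2.2 Cumulative Regret under a Trust Region

The learner is given an initial distribution $\pi_0$ over $\Pi$. In episode $t$ it chooses a distribution $\pi_t$, draws a policy from it with fresh randomness, and runs that policy. With $V_\pi=\mathbb E_{\mu\sim\pi}V_\mu$ and $V^*=\max_{\mu\in\Pi}V_\mu$,
$$\mathrm{Regret}(T)=\sum_{t=1}^T(V^*-V_{\pi_t}).$$
The Bayes regret is its expectation when $f^*$ is drawn from a prior.

A *schedule* is a sequence $1\ge\eta_1\ge\eta_2\ge\dots\ge0$ with $\eta_1>0$. The learner *respects* it if, on every run,
$$D_{\rm TV}(\pi_t,\pi_{t-1})\le\eta_t\quad\text{for all }t.\tag{1}$$
Its *total movement* is $\sum_tD_{\rm TV}(\pi_t,\pi_{t-1})$.

Under (1), consecutive trajectory laws differ by at most $\eta_t$ for any dynamics, inside or outside $\mathcal F$. Let $\rho,\rho'$ be the corresponding laws of $(s_h,a_h)$. The triangle inequality gives
$$\mathbb E_{s\sim\rho}D_{\rm TV}\big(\rho(\cdot|s),\rho'(\cdot|s)\big)\le2\eta_t.$$
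So the induced action distributions obey a visitation-weighted constraint of the kind used in [1], in all models at once.

### 2.3 Model Complexity

A point $x$ is *$r$-independent* of $x_1,\dots,x_j$ if some $f,f'\in\mathcal F$ satisfy $\sum_i\|f(x_i)-f'(x_i)\|^2\le r^2$ and $\|f(x)-f'(x)\|>r$. The eluder dimension $\dim_E(\mathcal F,\varepsilon)$ is the greatest length of a sequence in which, for some $r\ge\varepsilon$, each point is $r$-independent of its predecessors [2, 3].

Let $\mathcal G\subseteq\mathcal F$ be a finite sup-norm cover of radius $C/T^2$. For a failure probability $\beta\in(0,1)$, put
$$d=\max\{1,\dim_E(\mathcal F,C/T)\},\qquad n=\log(2T|\mathcal G|/\beta),\qquad\Lambda=\lceil\log_2(2T)\rceil .$$
For $C\ge1$ these scales are no finer than those of [1]. Define
$$\kappa=L^2\sigma^2Hdn\Lambda,\qquad\kappa'=LCHdn\Lambda,\qquad\mathcal E(x)=\sqrt{\kappa/x}+\kappa'/x,$$
with $\mathcal E(0)=\infty$. We assume $\sigma^2\ge HC^2/T^3$. Raising $\sigma$ to this level at most doubles $\mathcal E(x)$ for $x\le T$. The letter $c$ denotes absolute constants.

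## 3 Analysis of Existing Approaches

### 3.1 Greedy Model Exploitation

DCPU first maximizes value in the mean model and then maximizes posterior expected value, each within a trust region. Neither step forces exploration.

Take $H=2$, no noise, and reward $r(s)=s$ on $[-1,1]$. A safe action leads to $0$. A risky action always leads to the same unknown state, which is $1$ with prior probability $1/3$ and $-1$ otherwise. Starting from the safe policy, both updates keep it. No information arrives, and the Bayes regret is $T/3$.

This is the usual failure of greedy learning. The gap in [1] is at its Eq. (30), which applies a sum-of-widths bound to policies that are not executed.

### 3.2 Optimism and Posterior Sampling

Without a trust region, optimism and posterior sampling attain $\widetilde O(L\sigma\sqrt{dnHT})$ [2, 3]. Time is counted in transitions in [2], which accounts for the factor $\sqrt H$ that [1] omits.

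One can impose a trust region on a low-switching method [6, 7] by spreading each switch over $1/\eta$ episodes. This costs up to $B/\eta$ per switch, and the bound on total movement still grows with $d$.

## 4 Slow Dual Update

SDU runs in stages $k=1,2,\dots$ with parameters
$$\varepsilon_k=4LCH\,2^{-k},\qquad M_k=2^{20}\big(\kappa/\varepsilon_k^2+4\kappa'/\varepsilon_k\big).$$
Note that $M_{k+1}\ge2M_k$ and $M_1\ge2^{21}n$.

Suppose that $a$ episodes precede stage $k$. Its length $m_k$ is the least integer $m\le T-a$ with
$$m\ge M_k\quad\text{and}\quad m^2\eta_{a+m}\ge M_k.\tag{2}$$
Its exploration step is $w_k=M_k/m_k^2$. If no such $m$ exists, the stage lasts until episode $T$ and $w_k=0$. Otherwise we call the stage *full*. The stage boundaries do not depend on the data. Let $k(t)$ be the stage containing episode $t$.

### 4.1 Greedy Update

Start with $\Pi_0=\Pi$ and $\widehat V_1(\mu)=V^{f_0}_\mu$ for any $f_0\in\mathcal F$. At the start of stage $k$, set
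$$\mu_k\in\operatorname*{argmax}_{\mu\in\Pi_{k-1}}\widehat V_k(\mu),\qquad\Pi_k=\{\mu\in\Pi_{k-1}:\widehat V_k(\mu)\ge\widehat V_k(\mu_k)-2\varepsilon_k\}.\tag{3}$$

All probability mass is labeled with the stage in which it was last moved. The mass of $\pi_0$ has label $0$. In episode $t$ of stage $k$, let $y_t$ be the smaller of $\eta_t$ and the total mass with labels below $k$. The greedy update moves mass $y_t$ to $\mu_k$, taking the lowest labels first.

### 4.2 Exploration Update

This update is made in full stages. Let $U^f(\mu)$ be $V^f_\mu$ clipped to the interval $[\widehat V_k(\mu)-\varepsilon_k,\widehat V_k(\mu)+\varepsilon_k]$. The algorithm keeps a distribution $\phi_t$ on $\mathcal G$, reset to uniform at the start of each stage. Define
$$\overline U_t=\mathbb E_{f\sim\phi_t}U^f,\qquad b_t(f)=\max_{\mu\in\Pi_k}|U^f(\mu)-\overline U_t(\mu)|\in[0,2\varepsilon_k].$$
Let $\mu_{t,f}$ attain the maximum, and let $\psi_t$ be the law of $\mu_{t,f}$ for $f\sim\phi_t$. The exploration update moves mass $w_k$ from $\mu_k$ to $\psi_t$.

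After the episode, with $\lambda_k=48n/(m_k\varepsilon_k)$, set
$$\phi_{t+1}(f)\propto\phi_t(f)\exp\Big(\lambda_kb_t(f)-\frac1{8\sigma^2}\sum_{h=1}^H\|s_{t,h+1}-f(x_{t,h})\|^2\Big).\tag{4}$$

**Algorithm 1 (SDU).** For each stage $k$:

1. Compute $\mu_k$ and $\Pi_k$ by (3).
2. In each episode, apply the two updates to $\pi_{t-1}$ to obtain $\pi_t$. Run a policy drawn from $\pi_t$, and apply (4) if the stage is full.
3. At the end of a full stage, let $\widehat V_{k+1}$ be the average of $\overline U_t$ over the stage.

Exploratory mass is never withdrawn during its own stage. Hence the prediction error of $\phi_t$ on the next episode is at least $w_k$ times its summed error on all earlier exploratory policies of the stage. Exponential weighting bounds the first quantity, and the eluder argument needs the second. The learner therefore does not have to resolve one exploratory policy before adding the next, which is why its movement does not grow with $d$ or $H$.

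## 5 Analysis

Two functions of the schedule enter the bounds:
$$N(t)=\max_{1\le s\le t}\min\{s,s^2\eta_s\},\qquad\tau_u(t)=\max\Big\{1\le s\le t:\sum_{j=s}^t\eta_j\ge u\Big\}.$$
An empty maximum is $0$. The first is an effective sample size. The second is the last time from which a move of size $u$ can be completed by episode $t$.

### 5.1 Policy Iterative Improvement

**Theorem 1.** SDU respects the schedule. Under Assumption 1, with probability at least $1-\beta$, for all $t\le T$,
$$V_{\pi_t}-V_{\pi_{t-1}}\ge-c\,\eta_t\,\mathcal E(N(t)),\qquad\sum_{s=t}^T(V_{\pi_{s-1}}-V_{\pi_s})_+\le c\,\mathcal E(N(t)).$$

For $\eta_t=\min\{1,2/t\}$, one update loses at most $\widetilde O(t^{-3/2})$. All losses from episode $t$ onward total $\widetilde O(t^{-1/2})$.

### 5.2 Optimality Guarantee

**Proposition 1.** For all $t$ we have $\varepsilon_{k(t)}\le c\,\mathcal E(N(t))$. Under Assumption 1, with probability at least $1-\beta$, every stage $k$ and every $\mu\in\Pi_k$ satisfy $V^*-V_\mu\le4\varepsilon_k$.

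**Theorem 2 (main theorem).** Fix any schedule, any $\pi_0$ and any $f^*\in\mathcal F$. Under Assumption 1, the following holds with probability at least $1-\beta$. For all $t\le T$, the distribution $\pi_t$ is supported on policies $\mu$ with
$$V^*-V_\mu\le\min\{B,\ c\,\mathcal E(N(\tau_1(t)))\}.$$
Consequently, for every $\delta\in(0,1]$,
$$\mathrm{Regret}(T)\le\sum_{t=1}^T\min\{B,\ c\,\mathcal E(\delta\,\tau_{1+\delta}(t))\}.\tag{5}$$

**Corollary 1.** Let $\eta\in(0,1]$, $\eta_t=\min\{\eta,2/t\}$ and $\beta=1/T$. For every $f^*\in\mathcal F$, and hence under every prior,
$$\mathbb E\,\mathrm{Regret}(T)\le c\,L\sigma\sqrt{dn\Lambda HT}+c\,LCHdn\Lambda^2+\frac{3B}{\eta}.$$

### 5.3 Lower Bounds

The lower bounds of this section hold for a larger set of learners. These may use arbitrary history-dependent policies, and their movement is measured only between trajectory laws in the true model.

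**Theorem 3.** Let $\delta\in(0,1)$ and $L,\sigma,B>0$. Let $H\ge2$, $K\ge1$ and $A\ge4/\delta$ be integers. For every schedule there is a Gaussian-noise problem satisfying Assumption 1, with $\log|\mathcal F|=K\log A$ and $d=O(KA\log(KT))$, and a prior under which every learner respecting the schedule has Bayes regret at least
$$\frac{\delta^2}{32}\max_{t\le T}\ t\cdot\min\Big\{B,\ L\sigma\sqrt{\frac{HK^2A}{\max\{1,\tau_{1-\delta}(t)\}}}\Big\}.\tag{6}$$

**Remark 1.** In these problems $dn=\widetilde O(K^2A)$. Set aside the $\kappa'$ term and suppose $B\le L\sigma K\sqrt{HA}$. Since $\sum_{t\le T}a_t\le(1+\log T)\max_t ta_t$, the bounds (5) and (6) then differ only by logarithms, powers of $\delta$, and the replacement of $1+\delta$ by $1-\delta$. In this sense a trust region acts as a delay: the best possible policy in episode $t$ is as good as one learned freely from about $\tau_1(t)$ episodes. Three cases follow.

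- If $\eta_t\le\eta\le1/4$, then $\tau_{1/2}(t)=0$ for $t<1/(2\eta)$. So the regret is $\Omega(B/\eta)$.
- If $\eta_t=o(1/t)$, then $\tau_{1/2}(T)=o(T)$. So the worst-case regret divided by $\sqrt T$ diverges, already for fixed $K$ and $A$.
- If $\eta_t\sim\gamma/(t\log t)$, then $\tau_u(t)=t^{e^{-u/\gamma}+o(1)}$. Letting $\delta\to0$ gives the exact exponent $1-\frac12e^{-1/\gamma}$.

The next result lets the learner decide when to move.

**Theorem 4.** Fix $H\ge2$ and $L,\sigma,B,C>0$, and suppose Assumption 1 holds.

(a) Let $S>0$ be a non-integer and $\alpha=1/(2-2^{-\lfloor S\rfloor})$. If $d,n=T^{o(1)}$, then SDU with a suitable schedule has total movement at most $S$ and expected regret at most $T^{\alpha+o(1)}$. Conversely, on a class whose size and eluder dimension depend only on $S$, expected total movement at most $S$ forces Bayes regret $\Omega(T^\alpha)$.

(b) For $T\ge4$, SDU with a suitable schedule has total movement at most $2\lceil\log_2\log_2T\rceil+2$ and expected regret $\widetilde O(\sqrt{\kappa T}+(B+\kappa')T^{1/4})$. Movement $\Omega(\log\log T)$ is necessary for regret $\widetilde O(\sqrt T)$ on classes with polylogarithmic $d$ and $n$.

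### 5.4 Limitations

SDU remembers, for the length of an episode, which policy it drew. A memoryless learner whose trajectory law moves by at most $\eta_t$ under all dynamics must satisfy that bound at each state. Such a learner cannot match our guarantee.

**Proposition 2.** Let $S=\sum_{t\le T}\eta_t$ and $H>(4S+1)\lceil\log_{4/3}(2T)\rceil$. There is a noiseless problem with $L=B=1$ and $C,d,\log|\mathcal F|=O(H)$ with the following property. Every learner that plays stochastic Markov policies satisfying $\sup_{h,s}D_{\rm TV}(\pi_{t,h}(\cdot|s),\pi_{t-1,h}(\cdot|s))\le\eta_t$ has Bayes regret at least $T/2$.

For $\eta_t=\min\{1,2/t\}$, such learners have linear regret up to $T=e^{\Omega(\sqrt H)}$. SDU has regret $\widetilde O(H^4)$ on the same problem. We do not settle the case of memoryless learners under the weaker visitation-weighted constraint of [1].

Our result is statistical, and SDU is not computationally efficient. It needs upper bounds on $L,\sigma,C$ and $d$, and $L$ is a uniform bound rather than a prior mean. Compared with the formula in [1], Corollary 1 has extra logarithms and an extra factor $n$ in the lower-order term. Theorem 1 bounds the loss of value but does not give exact monotonicity.

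## 6 Additional Related Work

Small mixture updates go back to conservative policy iteration [9]. PC-PG [10] collects data with a mixture of earlier exploratory policies, and Henaff [11] explores where candidate models disagree.

Adding a bonus to the log-weights in (4) is the idea of feel-good Thompson sampling and optimistic estimation [12, 13, 14]. Lemma 3 follows their analysis. Lemma 4 is a clipped and truncated version of the eluder-coefficient inequalities of [15, 16]. The clipping keeps $\sigma$, rather than $C$, in the leading term. Liu et al. [17] use policy elimination to control every executed policy. Our contribution is to show that these tools, combined as in Section 4, need only dimension-free movement, and to find the resulting trade-off.

The exponents in Theorem 4 are those of batched and switch-limited bandits [18, 19, 20]. In reinforcement learning, batch counts also have a term nearly linear in $H$ [8], and Proposition 2 adapts that lock construction. Theorem 4 shows that total movement has no such term. Lemma 5 uses the standard change of measure of [21]. For recent horizon-free and oracle-efficient model-based guarantees without trust regions, see [22, 23].

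## 7 Conclusion & Discussions

The eluder-dimension regret rate is compatible with trust regions of radius $2/t$, and not with radii $o(1/t)$. More generally, the cost of a schedule is governed by the time it needs to accumulate one unit of movement. Open questions include efficient implementations, the analogous trade-off for KL constraints, and memoryless policies under visitation-weighted constraints.

## A Proofs

Write $D_f=f-f^*$, and let $\mathbb E_\mu$ be the expectation over a trajectory of $\mu$ in the true system. Define
$$Y(f)=\sigma^{-2}\sum_{h=1}^H\|D_f(x_h)\|^2,\qquad\ell(f,\mu)=\mathbb E_\mu\min\{Y(f),1\}.$$
For distributions $\phi$ and $\pi$, let $\ell(\phi,\pi)$ be the average of $\ell$ over independent draws. The lemmas used below are proved in Appendix B.

### A.1 Proof of Theorem 1

The first claim is Lemma 2(a). Work on the event of Proposition 1. In episode $t$ of stage $k$, mass at most $\max\{y_t,w_k\}\le\eta_t$ moves, and it lands in $\Pi_k$. Hence
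$$V_{\pi_{t-1}}-V_{\pi_t}\le4\varepsilon_k\max\{y_t,w_k\}.$$
Within a stage, the $y_t$ sum to at most $1$, and so do the exploration steps. The losses in stage $k$ therefore total at most $8\varepsilon_k$, and those from episode $t$ onward total at most $16\varepsilon_{k(t)}$. Now use $\varepsilon_{k(t)}\le c\,\mathcal E(N(t))$. ∎

### A.2 Proof of Proposition 1

**Timing.** Let $s\le t$ attain $N=N(t)$, and let $k=k(t)$. Suppose that $M_k\le N/64$. For $i\le k$ put $m_i'=\lceil s\sqrt{M_i/N}\rceil$.

Since $s\ge N\ge M_i$, we have $s\sqrt{M_i/N}\ge M_i\ge1$. Since $s^2\eta_s\ge N$, we have $(m_i')^2\eta_s\ge M_i$. Also,
$$\sum_{i\le k}m_i'\le\frac{2s\sqrt{M_k/N}}{1-2^{-1/2}}<s.$$
By induction on $i$ and monotonicity of the schedule, $m_i'$ satisfies (2), so $m_i\le m_i'$. Then stage $k$ ends before episode $s$, a contradiction.

Thus $M_k>N/64$. One of the two terms of $M_k$ exceeds $N/128$, which gives $\varepsilon_k\le c\,\mathcal E(N)$.

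**Accuracy.** Fix $g\in\mathcal G$ within $C/T^2$ of $f^*$. With probability at least $1-\beta$, Lemma 3 holds in every full stage. On this event we prove by induction that
$$\Pi_{k-1}\text{ contains an optimal policy, and }|\widehat V_k(\mu)-V_\mu|\le\varepsilon_k\text{ on }\Pi_{k-1}.\tag{7}$$
For $k=1$ this follows from Lemma 1. By (3), statement (7) implies that $\Pi_k$ contains an optimal policy and only $4\varepsilon_k$-optimal policies. It remains to bound the error of $\widehat V_{k+1}$ on $\Pi_k$ after a full stage.

Let $I$ be the set of episodes of that stage, and drop the index $k$. Condition on the run, so that $\phi_t$ and $\psi_t$ are fixed. For $\mu\in\Pi_k$ put $e(f,\mu)=|U^f(\mu)-V_\mu|$. The clipping interval contains $V_\mu$, so Lemma 1 gives
$$e(f,\mu)\le\min\Big\{2\varepsilon,\ L\,\mathbb E_\mu\sum_h\|D_f(x_h)\|\Big\}.\tag{8}$$

For independent $f,f'\sim\phi_t$, the triangle inequality gives
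$$\mathbb E_{\phi_t}b_t\le\mathbb E\,e(f,\mu_{t,f})+\mathbb E\,e(f',\mu_{t,f}).$$
The right side is twice the mean of $e$ at a pair chosen from $(f,\mu_{t,f})$ and $(f',\mu_{t,f})$ by a fair coin. This pair has marginals $\phi_t$ and $\psi_t$. Apply Lemma 4 to independent pairs of this kind, one for each $t\in I$. With
$$Q=\sum_{s,t\in I,\ s<t}\ell(\phi_t,\psi_s),\qquad\Gamma=d\Lambda(L^2\sigma^2H+4LCH\varepsilon),$$
we obtain
$$\sum_{t\in I}\mathbb E_{\phi_t}b_t\le\frac{2mLCH}{T}+64LCHd+16\sqrt{\Gamma Q}.$$

By Lemma 2(b), $\sum_{t\in I}\ell(\phi_t,\pi_t)\ge wQ$. Also $16\sqrt{\Gamma Q}-wQ/(18\lambda)\le1152\,\Gamma\lambda/w$. Lemma 3 therefore gives
$$\sum_{t\in I}b_t(g)\le\frac{2mLCH}{T}+64LCHd+\frac{1152\,\Gamma\lambda}{w}+4m\lambda\varepsilon^2+\frac{3n}{\lambda}.$$

Each of the last four terms is at most $m\varepsilon/16$. To check this, use $m\ge M=2^{20}n\Gamma/\varepsilon^2$, $w=M/m^2$ and $\lambda=48n/(m\varepsilon)$:

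- The first is bounded because $m\varepsilon\ge2^{22}LCHd$.
- The second equals $55296\cdot2^{-20}m\varepsilon$.
- The third equals $192n\varepsilon$, and $m\ge2^{21}n$.
- The fourth equals $m\varepsilon/16$.

For $\mu\in\Pi_k$ we conclude that
$$|\widehat V_{k+1}(\mu)-V_\mu|\le\frac1m\sum_{t\in I}b_t(g)+e(g,\mu)\le\frac\varepsilon4+\frac{3LCH}{T}\le\frac\varepsilon2.$$
The last step uses $T\varepsilon\ge m\varepsilon\ge2^{22}LCH$. This proves (7) for $k+1$. ∎

### A.3 Proof of Theorem 2 and Corollary 1

If $\tau_1(t)=0$, the first claim is trivial. Otherwise, by Lemma 2(c), all mass of $\pi_t$ has label at least $k=k(\tau_1(t))$. It therefore lies in $\Pi_k$, and Proposition 1 gives the claim.

Let $a=\tau_{1+\delta}(t)\ge1$. The radii after episode $\tau_1(t)$ and up to episode $t$ sum to less than $1$, so $\sum_{j=a}^{\tau_1(t)}\eta_j\ge\delta$. Since $\sum_{j\ge a}j^{-2}\le2/a$, some $j\in[a,\tau_1(t)]$ has $j^2\eta_j\ge\delta a/2$. Thus $N(\tau_1(t))\ge\delta a/2$, which gives (5).

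For the corollary, let $t\ge2/\eta$. Every radius up to episode $t$ is at least $2/t$. Hence $\tau_1(t)\ge t/2$ and $N(\tau_1(t))\ge t/2$. Summing $c\,\mathcal E(t/2)$ gives the first two terms. The earlier episodes cost at most $2B/\eta$, and the failure event costs at most $B$ in expectation. ∎

### A.4 Proof of Theorem 3

Let $t$ attain the maximum in (6), and put $\tau=\max\{1,\tau_{1-\delta}(t)\}$. Use Lemma 5 with all $z_i$ equal to
$$z=\min\Big\{\frac{B}{LHK},\ \frac{\delta\sigma}{2}\sqrt{\frac{A}{H\tau}}\Big\}.$$
Then $\mathbb E\,p_i(\pi_s)\le\delta/2$ for $0\le s\le\tau$.

For $\tau<s\le t$, the trajectory law of $\pi_s$ is within $1-\delta$ of that of $\pi_{\tau_{1-\delta}(t)}$. Hence $\mathbb E\,p_i(\pi_s)\le1-\delta/2$ for every $s\le t$. By (9), the Bayes regret is at least $tLHKz\delta/16$, which is at least (6).

The class is linear in $KA$ features, and the product of the parameter and feature norms is $Kz=C$. A linear class in dimension $q$ with norm product $C$ has $\dim_E(\mathcal F,\varepsilon)=O(q\log(2+C/\varepsilon))$ [3]. This gives the bound on $d$. ∎

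### A.5 Proof of Theorem 4

**Upper bounds.** Take $\beta=1/T$ and $\delta\in(0,1]$. Use consecutive segments of lengths $2\le l_1\le\dots\le l_J$, with radius $(1+\delta)/l_i$ in segment $i$ and radius $0$ afterwards. The total movement is at most $J(1+\delta)$.

The last $\lceil l_i/(1+\delta)\rceil$ radii of segment $i$ sum to at least $1$. The first of these has index $s\ge\delta l_i/2$. So every $t$ after segment $i$ has $\tau_1(t)\ge s$ and $N(\tau_1(t))\ge\delta^2l_i/4$. With $l_{J+1}=T$, Theorem 2 bounds the expected regret by
$$B(l_1+1)+c\sum_{i=1}^J\Big(\frac{\sqrt\kappa\,l_{i+1}}{\delta\sqrt{l_i}}+\frac{\kappa'\,l_{i+1}}{\delta^2l_i}\Big).$$

For (a), the case $S<1$ is trivial. Otherwise take $J=\lfloor S\rfloor$, $\delta=(S-J)/J$ and $l_i=\lceil T^{\alpha(2-2^{1-i})}\rceil$. Then $l_1$ and every ratio $l_{i+1}/\sqrt{l_i}$ are $O(T^\alpha)$.

For (b), take $\delta=1$. Use the length $\lceil T^{1/4}\rceil$, followed by the lengths $\lceil T^{1-2^{-i}}\rceil$ for $1\le i\le\l\lceil\log_2\log_2T\rceil$. Then $l_{i+1}/\sqrt{l_i}=O(\sqrt T)$ and $l_{i+1}/l_i=O(T^{1/4})$.

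**Lower bounds.** Choose an integer $K$ and $\delta\in(0,1)$ with $K(1-\delta)>S$. Let $A=\lceil4/\delta\rceil$ and $R=T^{1/(2-2^{1-K})}$. Put $t_i=\lfloor R^{2-2^{1-i}}\rfloor$ for $0\le i\le K$, so that $t_0=1$ and $t_K=T$. Use Lemma 5 with
$$z_i=\frac{z}{\sqrt{t_{i-1}}},\qquad z=\min\Big\{\frac CK,\ \frac B{LHK},\ \frac{\delta\sigma}2\sqrt{\frac AH}\Big\}.$$
Then $\mathbb E\,p_i(\pi_s)\le\delta/2$ for $s\le t_{i-1}$.

Suppose that for every $i$ some $s\in(t_{i-1},t_i]$ has $\mathbb E\,p_i(\pi_s)\ge1-\delta/2$. Each of these $K$ intervals then has expected movement at least $1-\delta$, which exceeds the budget in total.

So for some $i$ we have $\mathbb E\,p_i(\pi_s)<1-\delta/2$ for all $s\le t_i$. By (9), the Bayes regret is at least
$$\frac{\delta LHz\,t_i}{16\sqrt{t_{i-1}}}\ge\frac{\delta LHz}{32}R.$$
The class has $A^K$ members. Its eluder dimension is at most $A^K$, because the models ignore the state and an independent sequence cannot repeat an action.

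For (a), take $K=\lfloor S\rfloor+1$ and $\delta$ small enough. For (b), take $S=\frac14\log_2\log_2T$, $\delta=1/2$ and $K=\lfloor2S\rfloor+1$. Then $A^K$ is polylogarithmic in $T$, $z=\Omega(1/K)$, and $R\ge\sqrt T\,2^{\sqrt{\log_2T}/4}$. ∎

### A.6 Proof of Proposition 2

The states are $0,\dots,H$, the initial state is $1$, and the actions are $0$ and $1$. A key $\theta\in\{0,1\}^{H-1}$ is drawn uniformly. From state $h\in[1,H-1]$, action $\theta_h$ leads to $h+1$. All other transitions lead to $0$. The reward is $1$ for being in state $H$ at step $H$, and $0$ otherwise.

Values lie in $[0,1]$ and states are integers, so $L=1$. There are $2H+2$ state-action pairs, which bounds $d$.

Split the episodes greedily into windows, so that in each window the radii after its first episode sum to at most $1/4$. There are at most $4S+1$ windows. Put $l=\lceil\log_{4/3}(2T)\rceil$.

Consider a window starting at episode $a$. Let $j$ be the deepest state reached before it, with $j=0$ for the first window. Given the history and $\pi_a$, the bits $\theta_h$ with $h>j$ are independent and uniform. If $j+l<H$, each episode of the window passes beyond state $j+l$ with probability at most
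$$\mathbb E\prod_{h=j+1}^{j+l}\Big(\pi_{a,h}(\theta_h|h)+\frac14\Big)=(3/4)^l\le\frac1{2T}.$$
If $j+l\ge H$, passing beyond that state is impossible.

By a union bound over episodes, with probability at least $1/2$ the depth grows by at most $l$ in every window. On that event state $H$ is never reached, whereas $V^*=1$. ∎

## B Useful Lemmas

**Lemma 1 (simulation).** For $f\in\mathcal F$ and $\mu\in\Pi$,
$$|V^f_\mu-V_\mu|\le L\,\mathbb E_\mu\sum_h\|D_f(x_h)\|.$$

*Proof.* Telescope $V^f_{\mu,h}(s_h)$ along a true trajectory and use the Bellman equation of $f$. This gives
$$V^f_\mu-V_\mu=\mathbb E_\mu\sum_h\Big[\mathbb E_\xi V^f_{\mu,h+1}(f(x_h)+\xi)-\mathbb E_\xi V^f_{\mu,h+1}(f^*(x_h)+\xi)\Big].$$
Apply Assumption 1 to each term. ∎

**Lemma 2 (movement of mass).** The updates of SDU are feasible, and the following hold on every run.

(a) In stage $k$, $D_{\rm TV}(\pi_t,\pi_{t-1})\le\max\{y_t,w_k\}\le\eta_t$.

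(b) In a full stage with episode set $I$, $\pi_t\ge w_k\sum_{s\in I,\,s\le t}\psi_s$ as measures.

(c) If $\tau_1(t)\ge1$, all mass of $\pi_t$ has label at least $k(\tau_1(t))$.

*Proof.* By (2), $w_k\le\eta_t$ throughout the stage and $m_kw_k\le1$. In the first $j$ episodes of the stage, the greedy updates give $\mu_k$ mass $\min\{1,\sum\eta_s\}\ge jw_k$. This covers the exploration updates, so exploratory mass is never withdrawn within the stage. That proves feasibility and (b).

Mass $\min\{y_t,w_k\}$ is both added to and removed from $\mu_k$ in episode $t$. Cancelling it leaves a net transfer of $\max\{y_t,w_k\}$, which proves (a).

For (c), consider the mass with labels below $k(\tau_1(t))$. In each episode $s\ge\tau_1(t)$ it either falls by $\eta_s$ or is exhausted. These radii sum to at least $1$ by episode $t$. ∎

**Lemma 3 (exponential weights).** Consider a full stage with episode set $I$, and drop its index. Let $g\in\mathcal G$ be within $C/T^2$ of $f^*$. With probability at least $1-\beta/T$,
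$$\sum_{t\in I}b_t(g)\le\sum_{t\in I}\mathbb E_{\phi_t}b_t-\frac1{18\lambda}\sum_{t\in I}\ell(\phi_t,\pi_t)+4m\lambda\varepsilon^2+\frac{3n}\lambda .$$

*Proof.* Let $Y_t(f)$ be the value of $Y(f)$ in episode $t$, and let $X_t(f)=\sigma^{-2}\sum_h\langle D_f(x_{t,h}),\xi_{t,h}\rangle$. Write $\mathbb E_t$ for expectation given the earlier episodes. Applying sub-Gaussianity one step at a time gives
$$\mathbb E_t\exp(vX_t-v^2Y_t/2)\le1\qquad\text{for every real }v.$$

The exponent in (4) equals $Z_t(f)=\lambda b_t(f)+X_t(f)/4-Y_t(f)/8$, up to a term that does not depend on $f$. Put $R_t=\mathbb E_{f\sim\phi_t}e^{Z_t(f)}$. The normalizing constants telescope, so
$$\sum_t\log R_t\ge-\log|\mathcal G|+\sum_tZ_t(g).$$

Write $X/4-Y/8=\frac12(X/2-Y/8)-Y/16$. Cauchy–Schwarz, the case $v=1/2$, and the inequality $e^{-y/8}\le1-\min\{y,1\}/9$ give
$$\mathbb E_te^{X_t/4-Y_t/8}\le\big(\mathbb E_te^{-Y_t/8}\big)^{1/2}\le1-\ell(f,\pi_t)/18.$$
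Since $0\le\lambda b_t\le2\lambda\varepsilon\le1$, we have $1\le e^{\lambda b_t}\le1+\lambda b_t+4\lambda^2\varepsilon^2$. Therefore
$$\log\mathbb E_tR_t\le\lambda\,\mathbb E_{\phi_t}b_t+4\lambda^2\varepsilon^2-\ell(\phi_t,\pi_t)/18.$$

Put $\iota=\log(2T/\beta)$. The product $\prod_tR_t/\mathbb E_tR_t$ has mean one. By Markov's inequality, $\sum_t\log R_t\le\sum_t\log\mathbb E_tR_t+\iota$ except with probability $e^{-\iota}$.

In the same way, the case $v=-1/4$ gives $\sum_tX_t(g)/4\ge-\sum_tY_t(g)/32-\iota$ except with probability $e^{-\iota}$. Moreover $\sum_tY_t(g)\le HC^2/(T^3\sigma^2)\le1$. Hence
$$\sum_tZ_t(g)\ge\lambda\sum_tb_t(g)-\iota-1.$$
Combine these inequalities and use $\log|\mathcal G|+2\iota+1\le3n$. ∎

**Lemma 4 (clipped eluder inequality).** Let $(f_j,\mu_j)$, $j\le m$, be independent random pairs of a model in $\mathcal F$ and a policy. Let $e\ge0$ satisfy (8) at these pairs, and put $Q=\sum_{i<j}\mathbb E\,\ell(f_j,\mu_i)$. Then
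$$\sum_j\mathbb E\,e(f_j,\mu_j)\le\frac{mLCH}T+32LCHd+8\sqrt{d\Lambda(L^2\sigma^2H+4LCH\varepsilon)\,Q}.$$

*Proof.* Write $D_j=D_{f_j}$. Given the pairs, draw independent true trajectories $(x_{j,h})_h$ of the policies $\mu_j$. By (8), there is a function $q_j\in[0,1]$ of the $j$th pair with
$$e(f_j,\mu_j)=q_jL\,\mathbb E_{\mu_j}\sum_h\|D_j(x_h)\|.$$

Let $r$ range over the $\Lambda$ numbers $2^iC/T<2C$ with $i\ge0$. They sum to less than $4C$. Say that $(j,h)$ has *scale* $r$ if $r<\|D_j(x_{j,h})\|\le2r$. Let $n_{j,r}$ be the number of such $h$, and put $W_r=\mathbb E\sum_jq_jn_{j,r}$. Then
$$\sum_j\mathbb E\,e(f_j,\mu_j)\le\frac{mLCH}T+2L\sum_rrW_r.$$

Fix $r$ and $0<\rho\le1/(2H)$. Select each index $(j,h)$ of scale $r$ independently with probability $\rho q_j$. Discard a selected index $(j,h)$ if either of the following holds:

1. another index with the same $j$ is selected;
2. the sum of $\min\{\|D_j(x_{i,h'})\|^2/r^2,1\}$ over selected $(i,h')$ with $i<j$ is at least $1$.

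Ordered by $j$, each remaining point is $r$-independent of its predecessors, as witnessed by $f_j$ and $f^*$. So at most $d$ points remain.

Given the trajectories and the selection of $(j,h)$, the first condition has probability at most $\rho H\le1/2$. By Markov's inequality, the second has probability at most
$$\rho\sum_{i<j}\min\Big\{\frac{\sigma^2Y_i(f_j)}{r^2},H\Big\}\le\rho\Big(\frac{\sigma^2}{r^2}+H\Big)\sum_{i<j}\min\{Y_i(f_j),1\},$$
where $Y_i$ is evaluated on trajectory $i$.

Let $\zeta_j=\sum_{i<j}\mathbb E[\ell(f_j,\mu_i)\mid f_j]$. By independence, $\zeta_j$ is the conditional mean of the last sum given the $j$th pair and the $j$th trajectory. Put
$$G_r=(\sigma^2+Hr^2)\,\mathbb E\sum_jq_jn_{j,r}\zeta_j.$$
Taking the expected number of remaining points gives
$$\rho W_r/2-\rho^2G_r/r^2\le d.$$
Choose $\rho=\min\{1/(2H),\,r\sqrt{d/G_r}\}$. Then $W_r\le4dH+4\sqrt{dG_r}/r$. By Cauchy–Schwarz,
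$$2L\sum_rrW_r\le32LCHd+8L\sqrt{d\Lambda\textstyle\sum_rG_r}.$$

It remains to bound $\sum_rG_r$. We have $\sum_rn_{j,r}\le H$ and $\sum_rr^2n_{j,r}\le2C\sum_h\|D_j(x_{j,h})\|$. Given the $j$th pair, the mean of $q_j\sum_h\|D_j(x_{j,h})\|$ is $e(f_j,\mu_j)/L\le2\varepsilon/L$. Since $\sum_j\mathbb E\zeta_j=Q$,
$$\sum_rG_r\le(\sigma^2H+4CH\varepsilon/L)\,Q.$$
Substituting proves the lemma. ∎

**Lemma 5 (a hard family).** Let $H\ge2$, and let $z_1,\dots,z_K>0$ satisfy $LH\sum_iz_i\le B$. Take real states, initial state $0$, actions $a\in[A]^K$, noise $\mathcal N(0,\sigma^2)$, and models
$$f_\theta(s,a)=\sum_{i=1}^Kz_i\mathbf 1\{a_i=\theta_i\},$$
with $\theta$ uniform on $[A]^K$. The reward is $r(s)=L\rho\sin(s/\rho)$, where $\rho=\max\{\sigma,\sum_iz_i\}$. Let $\Pi$ consist of the fixed action sequences.

Then Assumption 1 holds, values lie in $[0,B]$, and $\Pi$ contains a policy that is optimal among all policies.

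For any policy $\pi$, let $p_i(\pi)$ be the expected fraction of steps $h<H$ with $a_{h,i}=\theta_i$ under $f_\theta$. This quantity is $1$-Lipschitz in the total variation between trajectory laws, and
$$V^*-V_\pi\ge\frac{LH}8\sum_iz_i(1-p_i(\pi)).\tag{9}$$
For any learner and any $s\ge0$,
$$\mathbb E\,p_i(\pi_s)\le\frac1A+\frac{z_i}{2\sigma}\sqrt{\frac{H\max\{1,s\}}A}.\tag{10}$$

*Proof.* The value function of a fixed action sequence is $r(s)$ plus a constant, so it is $L$-Lipschitz. We have
$$\mathbb E\,r(y+\xi)=L\rho\,e^{-\sigma^2/(2\rho^2)}\sin(y/\rho).$$
This function of $y$ vanishes at $0$ and has slope in $[L/4,L]$ on $[0,\rho]$. It follows that values lie in $[0,B]$ and that always playing $\theta$ is optimal. Since $H-1\ge H/2$, it also gives (9). The Lipschitz property of $p_i$ holds because $p_i$ is the mean of a $[0,1]$-valued function of the trajectory.

For (10), let $s\ge1$ and fix all coordinates of $\theta$ except the $i$th. Let $P_v$ be the law of the first $s$ episodes when $\theta_i=v$. Let $P_0$ be their law when the $i$th term of $f_\theta$ is deleted. If $N_v$ counts the steps with $a_i=v$, the chain rule gives
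$$\mathrm{KL}(P_0\|P_v)=\frac{z_i^2\,\mathbb E_0N_v}{2\sigma^2},\qquad\sum_vN_v=Hs.$$
By the inequalities of Pinsker and Jensen, the average over $v$ of $D_{\rm TV}(P_0,P_v)$ is at most $\frac{z_i}{2\sigma}\sqrt{Hs/A}$. Under $P_0$, the fraction of steps $h<H$ of episode $s$ with $a_{h,i}=v$ averages to $1/A$ over $v$. This proves (10) for $s\ge1$. For $s=0$, apply the case $s=1$ to the learner that plays $\pi_0$ in its first episode. ∎
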